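\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Forward and exhaustive Principal Component Analysis over semirings:
a classification, and a phase transition for stable distributions}
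\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schlather and Reinbott defined Principal Component Analysis (PCA) over a semiring and gave a sufficient condition for its forward and its exhaustive variant to coincide. We replace this condition by a classification. In dimension at least three, and under a mild assumption that their hypotheses imply, the variants coincide if and only if the semiring maps onto a dense subset of the real, complex or quaternion numbers and the variation is the squared modulus. Otherwise, a model with at most three factors has exhaustive error zero and positive forward error. For symmetric $\alpha$-stable distributions we quantify the loss and find a phase transition at $\alpha_0\approx1.44$. For $\alpha>\alpha_0$, the worst ratio between the variation explained by $m$ forward and by $p$ exhaustive components has exact order $\min\{1,mp^{-\alpha/(2\alpha-2)}\}$. For $1<\alpha<\alpha_0$ it is $O(me^{-c\sqrt p})$.
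\end{abstract}

\section{Introduction}

The best fitting subspaces of \cite{pearson} can be found one direction at a time \citep{ey}. This is the reason why one may speak of a first and a second principal component. \cite{sr} extended PCA to distributions without second moments by replacing the real numbers by a semiring and the variance by a so-called variation. Classic PCA then splits into variants. The principal vectors can be chosen successively (forward) or jointly (exhaustive). The approximation can be arbitrary (unrestricted) or a linear function of the data (linearly inferable). Theorem~3.10 of that paper states that the forward and the exhaustive PCA coincide if the semimodule has a basis extension property and admits an orthogonalization. It leaves open which models enjoy coincidence, and how good the forward PCA is in the others.

Failures are known for particular problems. \cite{sr} exhibit a max-stable model with an exhaustive solution that is not a forward solution. Solutions that are not nested also appear in nonnegative matrix factorization \citep{zlm}, in several subspace learning methods \citep{sp} and in worst-case PCA \citep{fries}. \cite{rj} develop the exhaustive, linearly inferable PCA for max-stable distributions and characterize perfect reconstruction. Guarantees for greedy low rank approximation are available under restricted strong convexity and smoothness \citep{khanna}, but the loss attached to a non-Gaussian stable distribution is not convex. We are not aware of an earlier converse to the coincidence theorem, or of a quantitative substitute for it.

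Our first result is such a converse. For tame variations, which include all those covered by the coincidence theorem, and in dimension at least three, coincidence characterizes the real, complex and quaternion Gaussian structures. So does the equality of the unrestricted and the linearly inferable errors. This is akin to the characterizations of inner product spaces by projections \citep{kakutani,ad}. Here, however, no vector space is given, and subtraction and real scalars have to be constructed.

Our second result concerns symmetric $\alpha$-stable distributions with $\alpha>1$. If $\alpha$ exceeds a threshold $\alpha_0\approx1.44$, then $p$ forward components explain at least a fraction of order $p^{-(2-\alpha)/(2\alpha-2)}$ of what $p$ exhaustive components explain. This order is exact and does not depend on the dimension. Below the threshold no polynomial guarantee exists, even if polynomially many forward components are allowed. The threshold is the index at which the optimal von Bahr--Esseen constant of \cite{pinelis} equals $2^{\alpha-1}$.

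Section~\ref{sec:found} fixes the notions. The classification is proved in Section~\ref{sec:class}, and stable distributions are treated in Section~\ref{sec:stable}. Two purely algebraic proofs are placed in the appendix.

\section{Foundations}\label{sec:found}

The optimization problems below depend only on a semiring and a real function on it. We recall this set-up from \cite{sr} in Subsections~\ref{sec:var} and~\ref{sec:variants}. Subsection~\ref{sec:tame} introduces the class of variations that we classify.

\subsection{Variation and semi-metric}\label{sec:var}

Let $R$ be a semiring with $1\neq0$. Its addition is written $+$, and its multiplication need not be commutative. The elements of $R$ index a stable set of distributions $F_\mu$, and adding independent variables corresponds to a further operation $\circ$ on the indices. A \emph{scale invariant variation} is a map $N:R\to[0,\infty)$ with
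\[
N(x)=0\iff x=0,\qquad N(xy)=N(x)N(y),\qquad N(x\circ y)=N(x)+N(y).
\]
Thus $N(1)=1$ and $R$ has no zero divisors. The last equality is used only through the fact that every positive integer is a value of $N$. No topology on $R$ is needed. As in the coincidence theorem, $\kappa:=N(1+1)$ differs from $2$, and the associated semi-metric
\begin{equation}\label{eq:r}
r(x,y)=\frac{\kappa\,(N(x)+N(y))-2N(x+y)}{\kappa-2}
\end{equation}
is nonnegative. Note that $r(x,x)=0$ and $r(x,0)=N(x)$.

A \emph{$d$-variate model with $n$ factors} is a vector $X=\nu W$, where $\nu\in R^{d\times n}$ has columns $\nu_j$ and the $W_j\sim F_{\mu_j}$ are independent. With the \emph{weights} $w_j=N(\mu_j)$, the distance to an approximation $\xi W$ is
\[
\rho(\nu W,\xi W)=\sum_{j=1}^nw_j\sum_{i=1}^dr(\nu_{ij},\xi_{ij}).
\]
The total variation of $X$ is $N(X)=\rho(X,0)$. The variation of a vector in $R^d$ is the sum of the variations of its coordinates. The unit vectors are $\delta_1,\ldots,\delta_d$. Spans are formed with scalars on the right; the other convention amounts to passing to the opposite semiring.

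\subsection{The four variants}\label{sec:variants}

\begin{definition}
For $b=(b_1,\ldots,b_p)\in R^{d\times p}$, the \emph{unrestricted error} $E^U(b)$ is the infimum of $\rho(X,\xi W)$ over all $\xi$ with columns in $\Span(b)$. The \emph{linearly inferable error} $E^I(b)$ is the infimum over those among them that have the form $\xi=H\nu$ with $H\in R^{d\times d}$. For $L\in\{U,I\}$ let
\[
e_p^L=\inf_{b\in R^{d\times p}}E^L(b).
\]
A minimizer is an \emph{exhaustive solution}. We call $b$ a \emph{forward solution} if each $b_k$ minimizes $E^L(b_1,\ldots,b_{k-1},\cdot\,)$.
\end{definition}

Clearly $E^U\le E^I$. Ties may be broken arbitrarily. Since minimizers need not exist, we use the following weak notion of coincidence.

\begin{definition}\label{def:coincide}
The forward and the exhaustive PCA of type $L$ \emph{coincide} in dimension $d$ if, for every $d$-variate model and every $\varepsilon>0$, there are $b_1,\ldots,b_d$ with $E^L(b_1,\ldots,b_p)\le e_p^L+\varepsilon$ for all $p\le d$.
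\end{definition}

\subsection{Tame variations}\label{sec:tame}

\begin{definition}
The variation is \emph{tame} if $1+1\ne0$ and a constant $C_0$ exists such that, for all $x,y\in R$,
\[
N(x+y)\le C_0\,(N(x)+N(y)),\qquad N(x)\le C_0\,(N(x+y)+N(y)).
\]
It is of \emph{Gaussian type} if there are $\K\in\{\R,\mathbb C,\mathbb H\}$ and a semiring homomorphism $\varphi:R\to\K$ with dense image such that $N=|\varphi|^2$.
\end{definition}

\begin{example}
The variation $|x|^\alpha$ is tame on $(\R,+,\cdot)$, on $([0,\infty),+,\cdot)$ and on $([0,\infty),\max,\cdot)$. This covers the symmetric stable distributions with $1<\alpha\le2$, the positive stable distributions with $\alpha<1$, and the Fr\'echet distributions.
\end{example}

\begin{lemma}\label{lem:basic}
Let $1+1\ne0$.
\begin{enumerate}
\item If $\kappa<2$, then $N(x+y)\ge N(x)$ for all $x,y$.
\item If $\kappa>2$ and $\alpha=\log_2\kappa$, then $|x|:=N(x)^{1/\alpha}$ is subadditive, and $|m|=m$ for the sum $m$ of $m$ ones.
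\item There is $C_1>1$ such that $N(x)\ge C_1N(y)$ implies $r(x,y)\ge N(x)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the power trick of valuation theory \citep{artin}. If $0<\kappa<2$, then $r\ge0$ gives $N(x+y)\ge\frac\kappa2N(x)$. Expanding $(x+y)^n$ yields $N(x+y)^n\ge\frac\kappa2N(x)^n$, and the first claim follows as $n\to\infty$.

If $\kappa>2$, then $r\ge0$ gives $|x+y|\le2\max\{|x|,|y|\}$. Hence $|x_1+\cdots+x_m|\le2m\max_i|x_i|$. Sort the words in $(x+y)^n$ by the number $k$ of letters $x$. Then
\[
|x+y|^n\le4(n+1)\max_k\tbinom nk|x|^k|y|^{n-k}\le4(n+1)(|x|+|y|)^n,
\]
which proves subadditivity. So $|m|\le m$, while $2^k=|2^k|\le|m|+2^k-m$ for $2^k\ge m$.

In both cases, inserting the inequality just proved into \eqref{eq:r} gives $r(x,y)\ge(1-o(1))N(x)$ as $N(y)/N(x)\to0$.
\end{proof}

The next two propositions are proved in the appendix.

\begin{proposition}\label{prop:struct}
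A tame variation has one of the following properties.
\begin{enumerate}
\item[(P)] There is $\gamma\in(0,1]$ with $N(x+y)\ge\gamma N(x)$ for all $x,y\in R$.
\item[(K)] There are $\alpha>1$, $\K\in\{\R,\mathbb C,\mathbb H\}$ and a homomorphism $\varphi:R\to\K$ with $N=|\varphi|^\alpha$. The closure $S$ of $\varphi(R)$ is either $\K$, or a subring whose nonzero elements have modulus at least $1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:source}
If the hypotheses of Theorem~3.10 in \cite{sr} hold for some $d\ge2$, then the variation is tame.
\end{proposition}

\section{Classifying the coincidence of variants}\label{sec:class}

\begin{theorem}\label{thm:class}
Let the variation be tame and fix $d\ge3$. The following are equivalent.
\begin{enumerate}
\item[(a)] The variation is of Gaussian type.
\item[(b)] The unrestricted forward and exhaustive PCA coincide.
\item[(c)] The linearly inferable forward and exhaustive PCA coincide.
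\item[(d)] $e_p^U=e_p^I$ for all $d$-variate models and all $p$.
\end{enumerate}
If they hold, then $E^U=E^I$ and every forward solution is an exhaustive solution. If they fail, then there are a model with at most three factors and $\eta>0$ such that
\begin{equation}\label{eq:gap}
e_2^U=e_2^I=0,\qquad\text{but}\qquad E^U(b_1,b_2)\ge\eta\quad\text{whenever}\quad E^U(b_1)\le e_1^I+\eta .
\end{equation}
\end{theorem}

Thus the worst ratio of the forward to the exhaustive error is either $1$ or $\infty$, provided forward solutions exist.

\begin{proof}
\emph{Step 1: Gaussian type.} Here $r(x,y)=|\varphi(x)-\varphi(y)|^2$. Let $P$ be the orthogonal projection onto the $\K$-span of $\varphi(b)$. The image of $\varphi$ is dense, so $P$ is a limit of matrices $\varphi(bB)$ with $B\in R^{p\times d}$. Therefore
\[
E^U(b)=E^I(b)=\sum_jw_j\|\varphi(\nu_j)-P\varphi(\nu_j)\|_2^2 .
\]
Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\sum_jw_j\varphi(\nu_j)\varphi(\nu_j)^*$. By the spectral theorem, which holds over each $\K$, the error is at least $\sum_{k>p}\lambda_k$. Given any $k-1$ vectors, the span of the first $k$ eigenvectors contains a unit vector orthogonal to them. Appending it lowers the error by at least $\lambda_k$, and vectors from $\varphi(R)^d$ achieve this up to any tolerance. By induction, $e_p^L=\sum_{k>p}\lambda_k$, every forward solution attains this value, and (b)--(d) hold.

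Now suppose that (a) fails. Since $E^U\le E^I$, statement \eqref{eq:gap} refutes both (b) and (c). So it suffices to prove \eqref{eq:gap} and to refute (d). We may use two or three coordinates and pad the model with zero rows. Indeed, deleting the padded coordinates from an approximation keeps it admissible and does not increase its error. We distinguish the cases of Proposition~\ref{prop:struct}.

\emph{Step 2: proof of \eqref{eq:gap} in case (P).} Take the columns $\delta_1,\delta_2,\delta_1+\delta_2\in R^2$ with weights $1,1,8$. Then $e_2^I=0$, and the map $x\mapsto(x_1,x_1)$ shows that $e_1^I\le2$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:near}
r(1,y)<1/2\quad\Longrightarrow\quad 1/C_1<N(y)<C_1 .
\end{equation}
Let $\eta\le1/2$, $b_1=(s,t)$ and $b_2=(s',t')$. Assume that $E^U(b_1)\le2+\eta$ and $E^U(b_1,b_2)<\eta$. Applying \eqref{eq:near} to the third column shows that $N(s)$ and $N(t)$ differ by a factor of at most $C_1^2$. The first column provides $c,c'\in R$ with
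\[
r(1,sc+s'c')<\eta,\qquad N(tc+t'c')<\eta .
\]
By (P), both $N(tc)$ and $N(t'c')$ are less than $\eta/\gamma$. Hence $N(sc)\le C_1^2\eta/\gamma$. If $\eta$ is small in terms of $C_0,C_1,\gamma$, then tameness and \eqref{eq:near} give
\[
N(s'c')\ge\frac1{C_0C_1}-\frac{C_1^2\eta}\gamma>\frac\eta\gamma>N(t'c').
\]
So $N(s')>N(t')$. The second column gives $N(t')>N(s')$ in the same way, a contradiction.

\emph{Step 3: failure of (d) in case (P).} Choose $a$ with $N(a)=4$. Take the columns $(1,a,0)$, $(0,a,0)$, $(0,a,1)$ with weights $w,1,w$, where $w\ge4$ is a large integer. Approximating $\nu_2$ by $\nu_1$ shows that $e_2^U\le1$. Suppose that $\xi=H\nu$ has error less than $2$ and that $\xi_{ij}=b_{i1}c_{1j}+b_{i2}c_{2j}$. Lemma~\ref{lem:basic} gives $N(\xi_{ii})\ge1/C_1$ and $N(\xi_{ij})\le4C_1$ for all $i,j$. Moreover, $N(\xi_{31})$ and $N(\xi_{13})$ are less than $2/w$. The columns of $\xi$ satisfy $\xi_1=\xi_2+H\delta_1$ and $\xi_3=\xi_2+H\delta_3$. So (P) bounds $N(\xi_{32})$ and $N(\xi_{12})$ by $2/(\gamma w)$, and
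\[
N(\xi_{ij})N(\xi_{ji})\le 8C_1/(\gamma w)\qquad\text{for all }i\ne j .
\]
We finish with a fooling set argument \citep[cf.][]{kn}. For each $i$ there is $k\in\{1,2\}$ with $N(b_{ik}c_{ki})\ge1/(2C_0C_1)$. Two indices $i\ne j$ share the same $k$. For these,
\[
N(\xi_{ij})N(\xi_{ji})\ge\gamma^2N(b_{ik}c_{kj})N(b_{jk}c_{ki})=\gamma^2N(b_{ik}c_{ki})N(b_{jk}c_{kj})\ge\Big(\frac\gamma{2C_0C_1}\Big)^2 .
\]
This is impossible for large $w$. Hence $e_2^I\ge2>e_2^U$.

\emph{Step 4: a location problem in case (K).} Either $S$ is discrete, or $S=\K$ and $\alpha\ne2$. Formula \eqref{eq:r} with $N=|\cdot|^\alpha$ defines $r$ on all of $\K$. It is continuous, tends to infinity with $|y|$ for fixed $x$, and by strict convexity vanishes only for $x=y$. Let
\[
f(s,t)=r(1,s)+r(0,t)+r(0,2s)+r(1,2t),\qquad \theta=\min\{f(s,t):s,t\in S,\ s+2t=1\}.
\]
Put $\theta_0=f(0,0)=2$ if $S$ is discrete, and $\theta_0=\min_{\K^2}f$ if $S=\K$. We claim that $\theta>\theta_0$.

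If $S$ is discrete, then $1/2\notin S$. So $s+2t=1$ forces $s\neq0$, and $f(s,t)\ge|2s|^\alpha\ge2^\alpha>2$.

If $S=\K$, put $h_\lambda(z)=\lambda r(1,z)+(1-\lambda)r(0,z)$. For $\lambda=1/(1+2^\alpha)$, the function $f(s,t)$ is a combination of $h_\lambda(s)$ and $h_{1-\lambda}(2t)$ with positive coefficients. For any $\lambda\in(0,1)$,
\[
(2^\alpha-2)h_\lambda(z)=2^\alpha\lambda+2^\alpha|z|^\alpha-2\lambda|1+z|^\alpha-2(1-\lambda)|z|^\alpha .
\]
For fixed $|z|$ this is minimal only at $z=|z|$, and its right derivative at $0$ is negative. Hence every minimizer is a positive real number with
\[
(2z)^{\alpha-1}=\lambda(1+z)^{\alpha-1}+(1-\lambda)z^{\alpha-1}.
\]
The strict Jensen inequality gives $z<\lambda$ if $\alpha<2$, and $z>\lambda$ if $\alpha>2$. So no minimizer of $f$ satisfies $s+2t=1$, and the claim follows.

\emph{Step 5: proof of \eqref{eq:gap} in case (K).} For a positive integer $M$ take the columns
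\[
\nu_1=(M,1,0),\qquad\nu_2=(2M,0,1)
\]
with weights $1$. Then $e_2^I=0$. The map $x\mapsto(1,s/M,t/M)\,x_1$ has error $f(s,t)$. Taking $s=t=0$ in the discrete case, and using density otherwise, we get $e_1^I\le\theta_0$.

The columns span the plane $\Pi=\{(M(s+2t),s,t):s,t\in\K\}$. Let $\theta_M$ be the infimum of the error over all approximations $y_1,y_2\in\Pi\cap S^3$ that are linearly dependent over $\K$. Consider such pairs $y_j=(M(s_j+2t_j),s_j,t_j)$ with bounded error as $M\to\infty$. Then $s_j,t_j$ are bounded, and so is $M^\alpha r(j,s_j+2t_j)$. Any limit point therefore satisfies $s_j+2t_j=j$, and by dependence $(s_2,t_2)=2(s_1,t_1)$. The last two coordinates contribute $f(s_1,t_1)$ in the limit. Hence $\liminf\theta_M\ge\theta$. We fix $M$ with $\theta_M>\theta_0$.

If \eqref{eq:gap} fails for every $\eta$, then there are pairs with $E^U(b_1^k)\le\theta_0+1/k$ and $E^U(b_1^k,b_2^k)\to0$. Choose planes $\Pi_k\subset\K^3$ containing $\varphi(b_1^k)$ and $\varphi(b_2^k)$. They contain vectors tending to $\nu_1$ and to $\nu_2$, so $\Pi_k\to\Pi$. Choose also $y_1^k,y_2^k\in\varphi(b_1^kR)$ with error at most $\theta_0+2/k$. These pairs are bounded. A limit point is a dependent pair in $\Pi\cap S^3$ with error at most $\theta_0$, contradicting $\theta_M>\theta_0$.

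\emph{Step 6: failure of (d) in case (K).} Consider the transposed matrix $\nu^\top$ with weights $1$. The approximation $(1,2)^\top(M,s,t)$ shows that $e_1^U\le\theta_0$. Let $\xi=H\nu^\top$ have its columns in the span of one vector. Then the two columns of $\varphi(\xi)^*=\nu\varphi(H)^*$ are dependent and lie in $\Pi$. Their entries belong to the conjugate of $S$, to which Steps 4 and 5 apply as well. Conjugation preserves $r$. Hence $e_1^I>\theta_0$ for large $M$.
\end{proof}

\begin{remark}
The bound $d\ge3$ is optimal. For $R=\R$, $N=|\cdot|^\alpha$ and $d=2$, every $b_1\ne0$ can be completed to a basis, so (b) and (c) hold for all $\alpha>1$.
\end{remark}

\begin{remark}
As a statement on pairs $(R,N)$, the theorem needs some assumption like tameness. Let $R=\FF_2(t_1,t_2,\ldots)$. For a polynomial $f$ in $t_k$ over $\FF_2(t_1,\ldots,t_{k-1})$ with leading coefficient $a$, put $N(f)=N(a)k^{-\deg f}$, and extend $N$ multiplicatively. Then $r(x,t_k)=N(x+t_k)=1/k$ for every $x$ and all large $k$. So $b_1=(1,\ldots,1)$ has unrestricted error $0$ in every model, and (b) holds trivially.
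\end{remark}

\begin{remark}
All upper bounds on $E^I(b)$ in the proof are realized by matrices $H=bB$. Hence the theorem also holds for the autoencoder form of the linearly inferable PCA, which is the one used by \cite{rj}.
\end{remark}

\section{Example: symmetric stable distributions}\label{sec:stable}

Let $R=\R$ and $N(x)=|x|^\alpha$ with $1<\alpha\le2$, and put $q=\alpha/(\alpha-1)$. By Theorem~\ref{thm:class}, the ratio of the errors is unbounded for $\alpha<2$. We therefore compare the explained variations.

\begin{definition}
The \emph{efficiency} of $m$ forward against $p$ exhaustive components is
\[
\eff^L_\alpha(m,p)=\inf\frac{N(X)-E^L(b_1,\ldots,b_m)}{N(X)-e_p^L},
\]
where the infimum runs over all dimensions, all models $X\ne0$ and all forward solutions of type $L$.
\end{definition}

Let $J(x)=\alpha\sign(x)|x|^{\alpha-1}$ and
\[
\Theta(s)=|1+s|^\alpha-|s|^\alpha-J(s)=\int_0^1\big(J(s+v)-J(s)\big)\,dv\ge0 .
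\]
For $\alpha=2$ we have $\Theta\equiv1$. For $\alpha<2$, the integral shows that $\Theta$ increases on $(-\infty,-1]$, decreases on $[0,\infty)$ and vanishes at $\pm\infty$. Hence
\[
c_\alpha:=\max_{\R}\Theta=\max_{0\le t\le1}\big((1-t)^\alpha-t^\alpha+\alpha t^{\alpha-1}\big).
\]
By Proposition~1.8 of \cite{pinelis}, the function of $t$ on the right is unimodal with an interior maximum for $\alpha<2$, and $c_\alpha$ decreases continuously from $2$ to $1$ on $(1,2]$. So there is a unique $\alpha_0\in(1,2)$ with
\[
c_{\alpha_0}=2^{\alpha_0-1}.
\]
Numerically, $\alpha_0\approx1.44$. In this section, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

\begin{theorem}\label{thm:stable}
Let $L\in\{U,I\}$ and $m,p\ge1$.
\begin{enumerate}
\item If $\alpha_0<\alpha\le2$, then
\[
c\min\{1,mp^{-q/2}\}\le\eff_\alpha^L(m,p)\le C\min\{1,mp^{-q/2}\}.
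\]
\item If $1<\alpha<\alpha_0$, then $\eff_\alpha^L(m,p)\le Cme^{-c\sqrt p}$.
\end{enumerate}
The upper bounds hold however ties are broken.
\end{theorem}

The proof fills the rest of the section. Absorb the weights into the matrix $A$ with columns $w_j^{1/\alpha}\nu_j$. Write $\|\cdot\|$ for the entrywise $\ell_\alpha$ norm and $(\cdot,\cdot)$ for the entrywise scalar product, and apply real functions to matrices entrywise. Put $\sigma=2^{\alpha-1}-1$. By \eqref{eq:r}, a matrix $Y$ explains the variation $\Gamma(Y)/\sigma$, where the \emph{gain} is $\Gamma(Y)=\sum_{i,j}g(A_{ij},Y_{ij})$ with
\begin{equation}\label{eq:g}
g(x,y)=|x+y|^\alpha-|x|^\alpha-2^{\alpha-1}|y|^\alpha=J(x)y+|y|^\alpha\big(\Theta(x/y)-2^{\alpha-1}\big).
\end{equation}
The last term is $0$ for $y=0$. In particular,
\begin{equation}\label{eq:sandwich}
(J(A),Y)-2^{\alpha-1}\|Y\|^\alpha\le\Gamma(Y)\le(J(A),Y)-(2^{\alpha-1}-c_\alpha)\|Y\|^\alpha .
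\end{equation}
Let $V'=\R^n$ if $L=U$, and let $V'$ be the row space of $A$ if $L=I$. The admissible approximations for $V=\Span(b)$ form the space $V\otimes V'$ of matrices with columns in $V$ and rows in $V'$. Let $\Gamma(V)$ be the maximum of $\Gamma$ on this space.

\subsection{The guarantee above the threshold}

\begin{lemma}\label{lem:rankone}
Let $\dim V\le p$, and let $D$ be a matrix with $|(D,uv^\top)|\le\|u\|\|v\|$ for all $u\in V$ and $v\in V'$. Then $(D,Y)\le\sqrt p\,\|Y\|$ for all $Y\in V\otimes V'$.
\end{lemma}

\begin{proof}
We use three classical facts on the summing norms $\pi_t$ of operators between finite dimensional normed spaces \citep[see][]{tj}: $\pi_2\le\pi_\alpha$, $\pi_2(\mathrm{id}_V)=\sqrt{\dim V}$, and $|\tr(T_1T_2)|\le\pi_2(T_1)\pi_2(T_2)$.

Let $Y_i$ be the rows of $Y$. Define $T_1:(V')^*\to V$ by $T_1f=(f(Y_i))_i$, and $T_2:V\to(V')^*$ by $(T_2u)(v)=(D,uv^\top)$. Then $\tr(T_1T_2)=(D,Y)$. Since $T_2$ has norm at most $1$, we have $\pi_2(T_2)\le\sqrt p$. For any functionals $f_k$,
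\[
\sum_k\|T_1f_k\|^\alpha=\sum_i\sum_k|f_k(Y_i)|^\alpha\le\|Y\|^\alpha\sup_{v\in V',\,\|v\|\le1}\sum_k|f_k(v)|^\alpha .
\]
This says that $\pi_\alpha(T_1)\le\|Y\|$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:stable}]
Here $\beta:=2^{\alpha-1}-c_\alpha>0$. Let $s(V)$ be the norm of the functional $(J(A),\cdot)$ on $V\otimes V'$. By \eqref{eq:sandwich},
\[
c\,s(V)^q\le\Gamma(V)\le C\,s(V)^q,
\]
and a maximizer $Y$ of $\Gamma$ on $V\otimes V'$ satisfies $\|Y\|^{\alpha-1}\le s(V)/\beta$, because $\Gamma(Y)\ge0$.

Fix any $V_*$ with $\dim V_*\le p$ and $s_*:=s(V_*)>0$. Let $V$ be the span reached at some forward step, with maximizer $Y$. As usual for greedy methods \citep[e.g.][]{khanna}, we bound the next increment by the gradient, which is $D=J(A+Y)-2^{\alpha-1}J(Y)$. The bounds $0\le\Theta\le c_\alpha$ give
\begin{equation}\label{eq:step}
\Gamma(Y+Z)\ge\Gamma(Y)+(D,Z)-2^{\alpha-1}c_\alpha\|Z\|^\alpha
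\end{equation}
for all $Z$. Since $J$ is H\"older continuous of order $\alpha-1$,
\[
\|D-J(A)\|_q\le C\|Y\|^{\alpha-1}\le C'\,s(V)
\]
with $C'$ depending only on $\alpha$.

If $s(V)\ge s_*/(2C')$, then already $\Gamma(V)\ge c\,s_*^q$. Otherwise $(D,\cdot)$ has norm at least $s_*/2$ on $V_*\otimes V'$. Lemma~\ref{lem:rankone} then provides unit vectors $u\in V_*$ and $v\in V'$ with $(D,uv^\top)\ge s_*/(2\sqrt p)$. The matrices $Y+tuv^\top$ are admissible for $V+\R u$. Optimizing $t$ in \eqref{eq:step} shows that the next forward step adds at least $c\,s_*^qp^{-q/2}$ to the gain.

The gain never decreases. After $m$ steps it is therefore at least $c\min\{1,mp^{-q/2}\}s_*^q$, whereas $\Gamma(V_*)\le Cs_*^q$.
\end{proof}

\subsection{Sharpness}

Both upper bounds start from a matrix for which every single direction gains little. The next lemma adds independent coordinates that attract all forward steps.

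\begin{lemma}\label{lem:decoy}
Let $0<\beta\le\sigma$ and $\varepsilon>0$. Suppose that the gain for a matrix $A_0$ satisfies
\begin{equation}\label{eq:poor}
\Gamma(Y)\le\varepsilon\|Y\|-\beta\|Y\|^\alpha\qquad\text{whenever }\rank Y\le1,
\end{equation}
and that some $Y_0=HA_0$ of rank at most $p$ has gain $\Gamma_0>0$. Then there is a model in which every forward solution of length $m$, of either type, explains at most the fraction $Km\varepsilon^q/\Gamma_0$ of $N(X)-e_p^L$. Here $K$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
We need the known inequality \citep[cf.][]{jameson}
\begin{equation}\label{eq:cs}
|x+y|^\alpha-|x|^\alpha-|y|^\alpha\le2\sigma|xy|^{\alpha/2}.
\end{equation}
It is trivial if $xy\le0$ or $\alpha=2$. For $x,y>0$ and $\alpha<2$, the left side is a fixed positive multiple of $\int_0^\infty(1-e^{-xt})(1-e^{-yt})t^{-1-\alpha}dt$, and \eqref{eq:cs} is the Cauchy--Schwarz inequality.

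Let $\tau_0=\max_{t\ge0}(\varepsilon t-\beta t^\alpha)$, a constant multiple of $\varepsilon^q$. Choose $2\tau_0\ge\tau_1>\cdots>\tau_m>\tau_0$ and $a_i>0$ with $\sigma a_i^\alpha=\tau_i$. Let $A$ be block diagonal with blocks $A_0,a_1,\ldots,a_m$. Consider $Y=uv^\top$ with $\|u\|=1$. Let $z_i$ be the contribution to $\|u\|^\alpha$ of the row of $a_i$, and $z_0$ that of the rows of $A_0$, so that $\sum_{i\ge0}z_i=1$.

Let $t$ be the norm of $v$ on the columns of $A_0$. Since $g(0,y)=-\sigma|y|^\alpha$ and $q\ge\alpha$, these columns gain at most
\[
\varepsilon z_0^{1/\alpha}t-\beta z_0t^\alpha-\sigma(1-z_0)t^\alpha\le\varepsilon z_0^{1/\alpha}t-\beta t^\alpha\le\tau_0z_0^{q/\alpha}\le\tau_0z_0 .
\]
By \eqref{eq:cs}, the column of $a_i$, with coefficient $v_i$, gains at most
\[
\sigma\big(2a_i^{\alpha/2}z_i^{1/2}|v_i|^{\alpha/2}-|v_i|^\alpha\big)\le\tau_iz_i .
\]
So $\Gamma(Y)\le\sum_{i\ge0}\tau_iz_i$. The coordinate projection onto the row of $a_1$ gains $\tau_1$. Hence this coordinate axis is the unique best line, for both types.

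Once $k$ of the added coordinates lie in the span, their rows are reproduced exactly. The next vector then provides an approximation of rank one to the remaining rows, and the same argument applies. Thus every forward solution spans the $m$ added coordinates and gains at most $2m\tau_0$. The exhaustive gain is at least $\Gamma_0$, as $Y_0$ can be padded with zeros.
\end{proof}

From now on, rows and columns carry the uniform probability measure, and the sums in $\Gamma$, $\|\cdot\|$ and $(\cdot,\cdot)$ are replaced by averages. By homogeneity, this only rescales the matrices. Let
\[
G(x,y)=\frac{x\cdot y}{\sqrt p},\qquad x,y\in\{-1,1\}^p .
\]
This matrix has rank $p$, and $\E G^2=1$. Each of its moments is bounded in $p$ and tends to the corresponding moment of a standard Gaussian variable. Bonami's hypercontractive inequality \citep[see][Chapter~9]{od} gives the following bound for the Fourier--Walsh coefficients of a function $f$ on $\{-1,1\}^p$:
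\begin{equation}\label{eq:hyper}
\Big(\sum_{|T|=i}\hat f(T)^2\Big)^{1/2}\le(t-1)^{i/2}\|f\|_{t/(t-1)},\qquad t\ge2 .
\end{equation}

\begin{proof}[Proof of the upper bound for $\alpha>\alpha_0$]
A univariate model shows that the efficiency is at most $1$, for every $\alpha$. Define $A_0$ by $J(A_0)=G$. By \eqref{eq:hyper} with $i=1$ and $t=q$,
\[
(G,uv^\top)=p^{-1/2}\sum_l\hat u(\{l\})\hat v(\{l\})\le(q-1)p^{-1/2}\|u\|\|v\| .
\]
So \eqref{eq:sandwich} gives \eqref{eq:poor} with $\varepsilon=(q-1)p^{-1/2}$ and $\beta=2^{\alpha-1}-c_\alpha$. It also gives $\Gamma(tG)\ge t-2t^\alpha\ge c$ for a small fixed $t$. Finally, symmetry yields
\[
\E_x[x_lA_0(x,y)]=p^{-1/2}(G,A_0)\,y_l,
\]
and $(G,A_0)>0$. Hence the rows of $G$ lie in the row space of $A_0$. Apply Lemma~\ref{lem:decoy} with $Y_0=tG$.
\end{proof}

\subsection{The collapse below the threshold}

Let $1<\alpha<\alpha_0$. Now the nonlinear term in \eqref{eq:g} can be positive, and we build a matrix whose gain comes from this term alone.

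Choose $s_0\in(-1,0)$ with $\Theta(s_0)=c_\alpha$, and a prime $k\ge3$ with $(1-1/k)c_\alpha>2^{\alpha-1}$. Let the random variable $\zeta$ equal $s_1=(k-1)^{1/(\alpha-1)}|s_0|$ with probability $1/k$, and $s_0$ otherwise. Then
\begin{equation}\label{eq:zeta}
\E J(\zeta)=0,\qquad\E\Theta(\zeta)>2^{\alpha-1},\qquad\E\zeta>0 .
\end{equation}
Index the rows and the columns of a matrix $B$ by $\FF_k^p\times\FF_k$. Let its entry at $((x',a),(y',b))$ be $1$ if $x'\cdot y'+a+b=0$, and $0$ otherwise. Every row and every column has mean $1/k$. Summing over the nontrivial additive characters of $\FF_k$, we have
\[
B-1/k=\frac1k\sum_\chi\chi(x'\cdot y')\chi(a)\chi(b).
\]
So $B-1/k$ has norm at most $k^{-p/2}$ as a bilinear form on $L_2\times L_2$. Put $\Xi=s_0+(s_1-s_0)B$. For every function $\psi$,
\begin{equation}\label{eq:Xi}
\psi(\Xi)=\E\psi(\zeta)+\big(\psi(s_1)-\psi(s_0)\big)(B-1/k).
\end{equation}
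Our matrix is the Kronecker product $A_0=G\otimes\Xi$. Its entries are nearly symmetrically distributed on every large rectangle. Statements of this kind are familiar from the Gap-Hamming problem \citep{cr}.

\begin{lemma}\label{lem:rect}
For every $\eta>0$ there is $c_\eta>0$ with the following property for all large $p$. If a set $P$ of rows and a set $Q$ of columns both have measure at least $e^{-c_\eta\sqrt p}$, then, for every $y\ne0$, the mean of $\Theta(A_0/y)$ over $P\times Q$ is at most $1+\eta$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $p\to\infty$ in which both measures are $e^{-o(\sqrt p)}$. Let $f$ and $h$ be the densities of the uniform distributions on $P$ and $Q$, and let $f_0,h_0$ be their marginals on $\{-1,1\}^p$. Fix $j\ge1$. By \eqref{eq:Xi}, the $j$-th moment of $A_0$ on $P\times Q$ is
\[
\E\zeta^j\,(G^j,f_0h_0^\top)+O\big(k^{-p/2}\|f\|_2\|h\|_2\big),
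\]
and the error term tends to $0$. Expand
\[
G^j(x,y)=\E G^j+\sum_{1\le|T|\le j}a_{|T|}\prod_{l\in T}x_ly_l .
\]
Parseval's identity gives $\binom pia_i^2\le\E G^{2j}$, so $a_i=O(p^{-i/2})$. Let $t=2+\log\max\{\|f\|_\infty,\|h\|_\infty\}=o(\sqrt p)$. Then $\|f_0\|_{t/(t-1)}\le\|f_0\|_\infty^{1/t}\le e$, and likewise for $h_0$. By \eqref{eq:hyper}, the terms with $|T|=i$ contribute $O(p^{-i/2}t^i)=o(1)$ to $(G^j,f_0h_0^\top)$.

Hence all moments converge to those of $\zeta Z$, where $Z$ is an independent standard Gaussian variable. The law of $\zeta Z$ is continuous and determined by its moments, so the distribution functions converge uniformly. The function $\Theta(\cdot/y)$ has total variation $2c_\alpha$ for every $y$. Thus its mean over $P\times Q$ is $\E\Theta(\zeta Z/y)+o(1)$, uniformly in $y$. But $\zeta Z$ is symmetric, and Clarkson's inequality gives
\[
\Theta(s)+\Theta(-s)=|1+s|^\alpha+|1-s|^\alpha-2|s|^\alpha\le2 .
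\]
So $\E\Theta(\zeta Z/y)\le1$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound for $\alpha<\alpha_0$]
Since the efficiency is at most $1$, we may assume that $p$ is large. Let $Y_0=G\otimes\mathbf 1$, where $\mathbf 1$ is the matrix of ones. It has rank $p$. Averaging the rows of $A_0$ over their second index gives $\E\zeta\cdot Y_0$, so $Y_0=HA_0$ for some $H$. By \eqref{eq:g}, \eqref{eq:zeta} and Khintchine's inequality,
\[
\Gamma(Y_0)=\E|G|^\alpha\big(\E\Theta(\zeta)-2^{\alpha-1}\big)\ge c .
\]
By Lemma~\ref{lem:decoy}, it remains to prove \eqref{eq:poor} with $\beta=\sigma/2$ and $\varepsilon=e^{-c\sqrt p}$. For $Y=uv^\top$ we have
\begin{equation}\label{eq:split}
\Gamma(Y)=(J(A_0),Y)+\E\big[|Y|^\alpha\Theta(A_0/Y)\big]-(1+\sigma)\|Y\|^\alpha .
\end{equation}

By \eqref{eq:zeta} and \eqref{eq:Xi}, the matrix $J(A_0)$ is a constant multiple of $J(G)\otimes(B-1/k)$. As a bilinear form it has norm at most $Ck^{-p/2}$ on $L_2\times L_2$, and at most $C\sqrt p$ on $L_1\times L_1$. The Riesz--Thorin theorem yields
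\begin{equation}\label{eq:lin}
(J(A_0),Y)\le C\sqrt p\,k^{-p/q}\|Y\| .
\end{equation}

For the second term of \eqref{eq:split}, put $\eta=\sigma/8$ and $\mu=e^{-c_\eta\sqrt p}$. The function $\Theta$ is continuous and vanishes at infinity. So we can choose $\Lambda>1$ such that $\Lambda^{2\alpha}(1+2\eta)\le1+\sigma/2$, and $|\Theta(\lambda s)-\Theta(s)|\le\eta$ for all $s$ and all $\lambda\in[\Lambda^{-2},1]$. Sort the rows with $u\ne0$ into classes according to $\sign u$ and $\lfloor\log_\Lambda|u|\rfloor$. Sort the columns likewise according to $v$. Call a class large if its measure is at least $\mu$.

On a product $P\times Q$ of two large classes there is a constant $y\neq0$ with $1\le Y/y\le\Lambda^2$. By Lemma~\ref{lem:rect}, the mean of $|Y|^\alpha\Theta(A_0/Y)$ over $P\times Q$ is at most $\Lambda^{2\alpha}(1+2\eta)|y|^\alpha$. This is at most $1+\sigma/2$ times the mean of $|Y|^\alpha$.

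Let $\Omega$ be the set of all other entries with $Y\ne0$ and $\Theta(A_0/Y)>1+\sigma/2$. Since $\Theta(0)=1$ and $\Theta(\pm\infty)=0$, we have $c\le|A_0/Y|\le C$ on $\Omega$. The nonzero entries of $G$ have modulus between $p^{-1/2}$ and $\sqrt p$. Hence $cp^{-1/2}\le|Y|\le C\sqrt p$ on $\Omega$. So each row meets $\Omega$ in at most $C\log p$ column classes, and each column meets it in at most $C\log p$ row classes. Every entry of $\Omega$ has a row class or a column class of measure less than $\mu$. Therefore $\Omega$ has measure at most $C\mu\log p$. On $\Omega$ we use $|Y|^\alpha\le C\sqrt p\,|Y|$ and H\"older's inequality. Altogether,
\[
\E\big[|Y|^\alpha\Theta(A_0/Y)\big]\le(1+\sigma/2)\|Y\|^\alpha+C\sqrt p\,(\mu\log p)^{1/q}\|Y\| .
\]
With \eqref{eq:split} and \eqref{eq:lin}, this proves \eqref{eq:poor}.
\end{proof}

\section{Discussion}

Among tame variations, ordered principal components that are optimal at every rank are a Gaussian phenomenon. The proof identifies three obstacles: the lack of cancellation, as for max-stable and positive stable distributions; a discrete set of scalars; and an exponent other than $2$. Each of them is visible with two components and three factors.

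For symmetric stable distributions, the forward PCA remains a controlled substitute as long as $\alpha>\alpha_0$. A number of components of order $p^{q/2}$ is then sufficient, and in the worst case necessary, to explain a constant share of what the best $p$ components explain. Below $\alpha_0$, the semi-metric can reward an approximation $Y$ although $(J(A),Y)=0$. Such a gain may require many directions at once, and the forward PCA can miss it.

Several questions remain open. We do not know the order of the efficiency at $\alpha=\alpha_0$, nor whether the exponent $\sqrt p$ is optimal below it. Variations that are not scale invariant, such as those arising in variable selection, are covered neither by the coincidence theorem of \cite{sr} nor by our classification.

\appendix
\section{Algebraic background: absolute values on semirings}

\subsection{Constructing a subtraction}

\begin{proof}[Proof of Proposition~\ref{prop:struct}]
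Assume that (P) fails. By Lemma~\ref{lem:basic}, $\kappa>2$, and $|\cdot|=N^{1/\alpha}$ is multiplicative and subadditive, where $\alpha=\log_2\kappa>1$.

\emph{Step 1: a Lipschitz bound.} Tameness gives $|x|\le C(|x+y|+|y|)$ with some $C\ge1$. Let $x,y\ne0$ and $t=|y|/|x|$. We have $(x+y)^n=x^n+z$ with $|z|\le(e^{nt}-1)|x|^n$. Hence
\[
(|x+y|/|x|)^n\ge1/C-(e^{nt}-1).
\]
Define $t_0$ by $e^{t_0}-1=1/(2C)$. If $t\le t_0$, take $n=\lfloor t_0/t\rfloor\ge t_0/(2t)$. Then $|x+y|/|x|\ge(2C)^{-1/n}\ge1-2t\log(2C)/t_0$. If $t>t_0$, then $|x|\le|y|/t_0$. So there is $C_2$ with $\big||x+y|-|x|\big|\le C_2|y|$ for all $x,y$. Consequently,
\begin{equation}\label{eq:lip}
u+v=u'+v'\quad\Longrightarrow\quad\big||u|-|u'|\big|\le C_2(|v|+|v'|).
\end{equation}
Applied to $x^2+(x+y)y=y^2+x(x+y)$, this yields
\begin{equation}\label{eq:opp}
\big||x|-|y|\big|\le C_2|x+y| .
\end{equation}

\emph{Step 2: the modulus of a difference.} Call a sequence $(x_k,y_k)$ \emph{cancelling} if $x_k\ne0$ and $|x_k+y_k|/|x_k|\to0$. Such a sequence exists because (P) fails. Apply \eqref{eq:lip} to the identity
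\[
x'(ax+by)+(x'+y')bx=(x'a+y'b)x+x'b(x+y).
\]
For $x,x'\neq0$ we obtain
\[
\left|\frac{|ax+by|}{|x|}-\frac{|x'a+y'b|}{|x'|}\right|\le C_2|b|\left(\frac{|x+y|}{|x|}+\frac{|x'+y'|}{|x'|}\right).
\]
Therefore the limit
\[
\ell(a,b)=\lim_k|ax_k+by_k|/|x_k|
\]
exists and is the same for all cancelling sequences. By \eqref{eq:lip}, $\ell(a+c,b+c)=\ell(a,b)$. So $\ell(a-b):=\ell(a,b)$ is well defined on the ring of formal differences of $R$. It is subadditive, and $\ell(a)=\ell(-a)=|a|$ for $a\in R$ by \eqref{eq:opp}.

It is also multiplicative. Given $a-b$ and $a'-b'$, put $x_k'=a'x_k+b'y_k$ and $y_k'=b'x_k+a'y_k$. Then
\[
\ell\big((a-b)(a'-b')\big)=\lim_k\frac{|ax_k'+by_k'|}{|x_k|},\qquad\frac{|x_k'|}{|x_k|}\to\ell(a'-b'),\qquad\frac{|x_k'+y_k'|}{|x_k|}\to0 .
\]
If $\ell(a'-b')>0$, then $(x_k',y_k')$ is eventually cancelling, and the first limit equals $\ell(a-b)\ell(a'-b')$. If $\ell(a'-b')=0$, then $|y_k'|/|x_k|\to0$ by \eqref{eq:opp}, and the first limit is $0$.

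\emph{Step 3: the scalars.} Since $\ell(m)=m$ for positive integers $m$, the function $\ell$ extends to the tensor product of the ring with $\mathbb Q$. Divide by the ideal $\{\ell=0\}$ and complete. The result is an associative real algebra $\K$ with a unit and a multiplicative norm. \cite{uw} proved that a real algebra with a unit and a multiplicative norm is isomorphic to $\R$, $\mathbb C$, $\mathbb H$ or the octonions. Associativity excludes the octonions. The norm is the usual modulus, since equivalent multiplicative norms agree. The canonical map $\varphi:R\to\K$ satisfies $N=|\varphi|^\alpha$, and its image spans $\K$ over $\R$.

\emph{Step 4: the closure $S$.} As (P) fails, there is $z\in\varphi(R)\setminus[0,\infty)$. The powers of $z/|z|$ form a nontrivial finite subgroup or a dense subset of a unit circle. So $0$ is a convex combination of finitely many of them. Dividing by the lowest power that occurs gives
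\[
1+\sum_{i=1}^lt_iz^i=0\qquad\text{with }t_i\ge0 .
\]
By Dirichlet's approximation theorem, there are integers $m\ge1$ and $m_i\ge0$ for which all $|mt_i-m_i|$ are arbitrarily small. The elements $m-1+\sum_im_iz^i$ of $S$ then approach $-1$. Hence $S$ is a closed subring.

Suppose that $S$ contains $s$ with $0<|s|<1$. A subsequence of $s^k/|s|^k$ converges to some $v\ne0$. Taking integer multiples of $s^k$ shows that $\R v\subset S$. Since $S$ spans $\K$, every element of $\K=v\K$ is a sum of products $(tv)s'$ with $t\in\R$ and $s'\in S$. Thus $S=\K$.
\end{proof}

\subsection{The earlier hypotheses}

We use the following two consequences of the hypotheses of Theorem~3.10 in \cite{sr}.
\begin{enumerate}
\item[(H1)] If $V_1\subset V_2\subset R^d$ are subsemimodules whose minimal numbers of generators are $1$ and $2$, then $V_2$ is spanned by $V_1$ and one more vector.
\item[(H2)] For every subsemimodule $V$ and every $\mu\in R^d$ there is $\pi\in R^d$ such that each $\nu\in\Span(V,\mu)$ has a representation $\nu=\zeta+\pi\theta$ with $\zeta\in V$, $\theta\in R$ and $N(\nu)=N(\zeta)+N(\pi\theta)$.
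\end{enumerate}
In their notation, (H2) is the case $\xi=0$, $\eta=0$. We read $\zeta$ for $\nu$ in their orthogonality condition. Taken literally, that condition would make every vector orthogonal to itself, as the choice $V=\{0\}$ shows.

\begin{proof}[Proof of Proposition~\ref{prop:source}]
Let $V_1=(\delta_1+\delta_2)R$ and $V_2=\delta_1R+\delta_2R$. As $R$ has no zero divisors, $V_2$ needs two generators. By (H1), on the first two coordinates,
\[
\delta_1=(z_1,z_1)+(s,t)c_1,\qquad\delta_2=(z_2,z_2)+(s,t)c_2
\]
for suitable elements of $R$. If $z_1=z_2=0$, the first equation gives $t=0$, which contradicts the second. Hence $z+z'=0$ for some $z\ne0$ and some $z'$. By Lemma~\ref{lem:basic}, this excludes $0<\kappa<2$.

Suppose that $\kappa=0$, so that $R$ is a ring with $1+1=0$. Apply (H2) to $V_1$ and $\mu=\delta_1$. Write $\delta_1=\zeta+v$ with $v=\pi\theta$. Then $v_1+v_2=1$. Hence $v'=v+\delta_1+\delta_2$ arises from $v$ by exchanging the first two coordinates, and $N(v')=N(v)$. Write $v'=\zeta'+\pi\theta'$ according to (H2). Adding the first two coordinates gives $(\pi_1+\pi_2)\theta'=1=(\pi_1+\pi_2)\theta$. So $\theta'=\theta$ and $\zeta'=\delta_1+\delta_2$. Now (H2) gives $N(v')=2+N(v)$, a contradiction.

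Thus $\kappa>2$, and $|\cdot|=N^{1/\alpha}$ is subadditive. From $z^2=z^2+zz'+z'^2=z'^2$ we get $|z|=|z'|$. The identity $xz=(x+y)z+yz'$ then gives $|x|\le|x+y|+|y|$. Hence the variation is tame with $C_0=2^{\alpha-1}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Amir and Deutsch(1978)]{ad}
D.~Amir and F.~Deutsch. Another approximation theoretic characterization of inner product spaces. \emph{Proc. Amer. Math. Soc.}, 71:99--102, 1978.

\bibitem[Artin(1967)]{artin}
E.~Artin. \emph{Algebraic Numbers and Algebraic Functions}. Gordon and Breach, 1967.

\bibitem[Chakrabarti and Regev(2012)]{cr}
A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 41:1299--1317, 2012.

\bibitem[Eckart and Young(1936)]{ey}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

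\bibitem[Fries et~al.(2026)]{fries}
A.~Fries, M.~Reichstein, D.~Blei, and J.~Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

\bibitem[Jameson(2014)]{jameson}
G.~J.~O. Jameson. Some inequalities for $(a+b)^p$ and $(a+b)^p+(a-b)^p$. \emph{Math. Gazette}, 98:96--103, 2014.

\bibitem[Kakutani(1939)]{kakutani}
S.~Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.}, 16:93--97, 1939.

\bibitem[Khanna et~al.(2017)]{khanna}
R.~Khanna, E.~Elenberg, A.~G. Dimakis, and S.~Negahban. On approximation guarantees for greedy low rank optimization. arXiv:1703.02721, 2017.

\bibitem[Kushilevitz and Nisan(1997)]{kn}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[O'Donnell(2014)]{od}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pearson(1901)]{pearson}
K.~Pearson. On lines and planes of closest fit to systems of points in space. \emph{Phil. Mag.}, 2:559--572, 1901.

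\bibitem[Pinelis(2015)]{pinelis}
I.~Pinelis. Best possible bounds of the von Bahr--Esseen type. \emph{Ann. Funct. Anal.}, 6(4):1--29, 2015. Numbering as in arXiv:1008.5350.

\bibitem[Reinbott and Jan{\ss}en(2024)]{rj}
F.~Reinbott and A.~Jan{\ss}en. Principal component analysis for max-stable distributions. arXiv:2408.10650, 2024.

\bibitem[Schlather and Reinbott(2021)]{sr}
M.~Schlather and F.~Reinbott. A semi-group approach to Principal Component Analysis. arXiv:2112.04026, 2021.

\bibitem[Szwagier and Pennec(2025)]{sp}
T.~Szwagier and X.~Pennec. Nested subspace learning with flags. arXiv:2502.06022, 2025.

\bibitem[Tomczak-Jaegermann(1989)]{tj}
N.~Tomczak-Jaegermann. \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.

\bibitem[Urbanik and Wright(1960)]{uw}
K.~Urbanik and F.~B. Wright. Absolute-valued algebras. \emph{Proc. Amer. Math. Soc.}, 11:861--866, 1960.

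\bibitem[Zhang et~al.(2013)]{zlm}
L.~Zhang, S.~Lu, and J.~S. Marron. Nested nonnegative cone analysis. arXiv:1308.4206, 2013.

\end{thebibliography}

\end{document}
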